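# THE COHERENCE THRESHOLD OF ROBUST-SL0

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The stability theorem of Robust-SL0 covers representations with up to about $1/(2M)$ atoms, where $M$ is the mutual coherence of the dictionary. It assumes that gradually decreasing the smoothing parameter keeps the algorithm out of local maxima. We ask when coherence justifies this assumption. For a dictionary of $m$ atoms, the limit on the sparsity turns out to be $(mM^3)^{-1/2}$, up to a factor $\log^{1/4}(2/M)$ and constants. Below this level, the iterates recover every sparse representation under an explicit condition on the schedule. Above it, there is a dictionary on which every sufficiently gradual schedule converges to a representation containing none of the correct atoms. When $M$ is of order $m^{-1/2}$, coherence therefore guarantees about $m^{1/4}$ atoms for the algorithm, against $m^{1/2}$ for the problem it is meant to solve.

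**Index Terms**— Sparse representation, smoothed $\ell^0$-norm, mutual coherence, graduated non-convexity

### 1. INTRODUCTION

Let $\mathbf A\in\mathbb R^{n\times m}$, $m>n$, be a dictionary of full row rank whose atoms have unit norm and pairwise inner products at most $M$ in magnitude. We observe $\mathbf x=\mathbf A\mathbf s_0+\mathbf n$, where $\|\mathbf n\|_2\le\epsilon$ and $\mathbf s_0$ has $k\ge1$ nonzero entries. If
$$k<\tfrac12(1+M^{-1}),\tag{1}$$
then basis pursuit (BP) and orthogonal matching pursuit recover $\mathbf s_0$ from noiseless data [4, 5, 6], and the noise-aware form of BP is stable [7].

SL0 [2] instead maximizes $F_\sigma(\mathbf s)=\sum_i e^{-s_i^2/2\sigma^2}$ by gradient ascent while lowering $\sigma$, following the principle of graduated non-convexity [3]. Eftekhari et al. [1] introduced its noise-aware variant, Robust-SL0. They proved that, under (1), the error of the *global* maximizer of $F_\sigma$ subject to $\|\mathbf A\mathbf s-\mathbf x\|_2\le\epsilon$ is at most $2\epsilon/\sqrt{1-M(2k-1)}$ in the limit $\sigma\to0$. They assumed that a gradual decrease of $\sigma$ finds this maximizer, and left open how gradual it must be.

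The closest result on the iterates is due to Mohimani et al. [8]. They replace the Gaussian by a spline tuned to $\mathbf A$, and prove convergence under a condition involving restricted isometry constants and $\|\mathbf A\|_2$. In terms of coherence, their condition allows $k$ of order $1/(M\|\mathbf A\|_2^2)$. This becomes $1/(mM^2)$ if only $m$ and $M$ are known. The guarantees of [9] require a penalty with a corner at zero, which excludes the Gaussian. Examples of failure are known for reweighted least squares [10], but we know of no matching bounds for SL0.

In this paper, we determine how much of the range (1) the algorithm retains. For gradual schedules, it always succeeds if
$$k\le\tfrac1{400}(mM^3)^{-1/2},$$
and it can fail completely if
$$k\ge C(mM^3)^{-1/2}\log^{1/4}(2/M).$$
The first bound improves the order $1/(mM^2)$ by the factor $\sqrt{mM}\ge1$, and holds for the original Gaussian function. The second shows that even a single atom can be missed at arbitrarily small coherence, once there are about $M^{-3}$ atoms.

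Section 2 recalls the algorithm. Section 3 proves the recovery guarantee. The unfavorable dictionary is built in Section 4 and analyzed in Section 5. Section 6 concludes.

### 2. ROBUST-SL0

Put $\phi(\tau)=1-e^{-\tau^2/2}$, $\psi=\phi'$ and $\psi_\sigma(\tau)=\sigma\psi(\tau/\sigma)$. These functions act on vectors entrywise. With $\Phi(\mathbf u)=\sum_i\phi(u_i)$, the smoothed $\ell^0$-norm is $m-F_\sigma(\mathbf s)=\Phi(\mathbf s/\sigma)$.

Let $\mathbf A^+=\mathbf A^T(\mathbf A\mathbf A^T)^{-1}$, and let $\mathbf P=\mathbf I-\mathbf A^+\mathbf A$ be the orthogonal projection onto $\ker\mathbf A$. For $\mathbf x\neq\mathbf 0$, Robust-SL0 starts from $\mathbf s^{(1)}=\mathbf A^+\mathbf x$ and $\sigma_1=2\|\mathbf s^{(1)}\|_\infty$. Iteration $j$ computes
$$\mathbf s=\mathbf s^{(j)}-\mu\psi_{\sigma_j}(\mathbf s^{(j)}),\qquad
\mathbf s^{(j+1)}=\begin{cases}\mathbf s,&\|\mathbf A\mathbf s-\mathbf x\|_2\le\epsilon,\\ \mathbf s-\mathbf A^+(\mathbf A\mathbf s-\mathbf x),&\text{otherwise.}\end{cases}$$

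We allow any step size $0<\mu\le1$. A *schedule* is a positive nonincreasing sequence $\sigma_j\to0$. In [1], each value is repeated $L$ times and then multiplied by a constant $c$, and the experiments use $\mu=1$.

Apart from one tail estimate, we use only the following elementary properties.

- **(K1)** $\psi$ is odd, 1-Lipschitz, and nonincreasing on $[1,\infty)$.
- **(K2)** For $\tau>0$, $\psi(\tau)/\tau$ is nonincreasing and lies between $\max(0,1-\tau^2/2)$ and $1$.
- **(K3)** For $\tau>0$, $\psi(\tau)\le0.65$, $\tau\psi(\tau)\le0.75$ and $\tau^2\psi(\tau)\le1.2$.

In particular, $\frac13\min(\tau^2,1)\le\phi(\tau)\le\tau^2/2$.

### 3. STABILITY BELOW THE THRESHOLD

As in [8], we keep the iterates in a region where the smoothed $\ell^0$-norm is small. We do not use convexity of that region. Instead, we bound the total increase of $\Phi$ over all reductions of $\sigma$. Define
$$H=\sqrt{Mm},\qquad W(\mathbf u)=\sum_i\frac{|u_i|}{|u_i|+2H}\le\|\mathbf u\|_0 .$$

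**Lemma 1:** We have $H\ge1$. If $\mathbf A\mathbf h=\mathbf 0$, $|U|\le1/(2M)$ and $D=\|\mathbf h_{U^c}\|_2$, then
$$\|\mathbf h\|_\infty\le2M\sqrt m\,D,\qquad\|\mathbf h\|_2\le2HD.$$

*Proof:* The equation $\mathbf A^T\mathbf A\mathbf h=\mathbf 0$ gives the standard bound $\|\mathbf h\|_\infty\le M\|\mathbf h\|_1$ [4, 5]. Since $\ker\mathbf A\ne\{\mathbf 0\}$, this forces $Mm\ge1$. It also gives $\|\mathbf h_U\|_1\le\frac12\|\mathbf h\|_1$, so $\|\mathbf h\|_1\le2\sqrt m\,D$. Both claims follow, the second from $\|\mathbf h\|_2^2\le\|\mathbf h\|_\infty\|\mathbf h\|_1$. ■

**Lemma 2:** Suppose $\|\mathbf u_0\|_0\le1/(4M)$, $\mathbf A\mathbf u=\mathbf A\mathbf u_0$ and $\Phi(\mathbf u)\le1/(12M)$. Then $\|\mathbf u-\mathbf u_0\|_2\le\sqrt m$, and for $3/4\le c\le1$,
$$\Phi(\mathbf u/c)-\Phi(\mathbf u)\le24H\,[W(\mathbf u_0/c)-W(\mathbf u_0)]+16(1-c)H^2\|\mathbf P\psi(\mathbf u)\|_2^2 .$$

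*Proof:* Let $\mathbf h=\mathbf u-\mathbf u_0$ and $U=\operatorname{supp}\mathbf u_0\cup\{i:|u_i|>1\}$. The lower bound on $\phi$ gives $|U|\le1/(2M)$ and $D^2\le1/(4M)$. By Lemma 1, $\|\mathbf h\|_\infty\le H$ and $\|\mathbf h\|_2\le2HD\le\sqrt m$.

Let $q=\langle\mathbf u,\psi(\mathbf u)\rangle$. By (K2), $q\ge D^2/2$ and
$$\Phi(\mathbf u/c)-\Phi(\mathbf u)\le\tfrac12(c^{-2}-1)q\le2(1-c)q.\tag{2}$$
Since $\mathbf h\in\ker\mathbf A$,
$$q-\langle\mathbf u_0,\psi(\mathbf u)\rangle=\langle\mathbf h,\mathbf P\psi(\mathbf u)\rangle\le2H\sqrt{2q}\,\|\mathbf P\psi(\mathbf u)\|_2\le\frac q2+4H^2\|\mathbf P\psi(\mathbf u)\|_2^2 .$$
Hence
$$q\le2\langle\mathbf u_0,\psi(\mathbf u)\rangle+8H^2\|\mathbf P\psi(\mathbf u)\|_2^2.\tag{3}$$
For $a=|u_{0,i}|$, we have $a+2H\le H(|u_i|+3)$. Thus (K3) gives $(a+2H)^2|\psi(u_i)|\le12H^2$, and
$$(1-c)\,a\,|\psi(u_i)|\le\frac{12H^2(1-c)a}{(a+2H)^2}\le6H\left[\frac{a/c}{a/c+2H}-\frac a{a+2H}\right].$$
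Sum over $i$ and combine with (2) and (3). ■

**Theorem 1:** Suppose $k\le\frac1{400}(mM^3)^{-1/2}$ and
$$\sigma_{j+1}\ge\Big(1-\frac{\mu}{160Mm}\Big)\sigma_j\quad\text{for all }j.\tag{4}$$
Put $\bar\epsilon=2\|\mathbf A^+\|_2\,\epsilon$. Then
$$\|\mathbf s^{(J)}-\mathbf s_0\|_2\le\sqrt m\,\sigma_J+\bar\epsilon$$
for every $J$ such that $\sum_{j\le J}\bar\epsilon^2/\sigma_j^2\le1/4$. In particular, $\mathbf s^{(j)}\to\mathbf s_0$ when $\epsilon=0$.

*Proof:* Let $\theta=kMH\le1/400$, so that $1\le k\le kH=\theta/M$. Define
$$\tilde{\mathbf s}^{(j)}=\mathbf s_0+\mathbf P(\mathbf s^{(j)}-\mathbf s_0),\qquad\Phi_j=\Phi(\tilde{\mathbf s}^{(j)}/\sigma_j).$$
Every iterate has residual at most $\epsilon$, so $\|\mathbf s^{(j)}-\tilde{\mathbf s}^{(j)}\|_2\le\bar\epsilon$.

We first bound $\Phi_1$. The vector $\mathbf u=\tilde{\mathbf s}^{(1)}/\sigma_1$ is orthogonal to $\ker\mathbf A$, and $\|\mathbf u\|_\infty\le\frac12+\bar\epsilon/\sigma_1\le1$. Apply Lemma 1 to $\mathbf h=\mathbf u-\mathbf s_0/\sigma_1$ with $U=\operatorname{supp}\mathbf s_0$:
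$$\|\mathbf u\|_2^2=\sum_{i\in U}u_i(u_i-h_i)\le k+2kM\sqrt m\,\|\mathbf u\|_2 .$$
Therefore $\Phi_1\le\frac12\|\mathbf u\|_2^2\le k+2k^2M^2m\le(\theta+2\theta^2)/M$, and
$$\Phi_1+\tfrac14+24kH\le26\theta/M<1/(12M).\tag{5}$$

We now prove by induction that, for $j\le J$,
$$\Phi_j\le\Phi_1+\sum_{i<j}\bar\epsilon^2/\sigma_i^2+24H\,W(\mathbf s_0/\sigma_j).\tag{6}$$
Let $\mathbf u=\tilde{\mathbf s}^{(j)}/\sigma_j$, $\mathbf u'=\tilde{\mathbf s}^{(j+1)}/\sigma_j$ and $\mathbf g=\mathbf P\psi(\mathbf u)$. Whether or not the algorithm projects, $\mathbf u'=\mathbf u-\mu(\mathbf g+\mathbf e)$, where $\mathbf e\in\ker\mathbf A$ and $\|\mathbf e\|_2\le\bar\epsilon/\sigma_j$. Since $\psi$ is 1-Lipschitz and $\mu\le1$,
$$\Phi(\mathbf u')\le\Phi_j-\tfrac\mu2\|\mathbf g\|_2^2+\tfrac\mu2\|\mathbf e\|_2^2,$$
$$\|\mathbf P\psi(\mathbf u')\|_2^2\le(2\|\mathbf g\|_2+\|\mathbf e\|_2)^2\le5\|\mathbf g\|_2^2+5\|\mathbf e\|_2^2 .$$
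By (5) and (6), Lemma 2 applies to $\mathbf u'$, with $\mathbf u_0=\mathbf s_0/\sigma_j$ and $c=\sigma_{j+1}/\sigma_j$. Condition (4) gives $16(1-c)H^2\le\mu/10$. The terms in $\mathbf g$ therefore cancel, leaving
$$\Phi_{j+1}\le\Phi_j+\|\mathbf e\|_2^2+24H\,[W(\mathbf s_0/\sigma_{j+1})-W(\mathbf s_0/\sigma_j)].$$
This proves (6). Thus $\Phi_J\le1/(12M)$, and the first assertion of Lemma 2 finishes the proof. ■

**Remark.** With $\mu=1$ and equality in (4), the theorem applies as long as $\sigma_J\ge26\sqrt{Mm}\,\bar\epsilon$. Stopping there gives an error proportional to $\epsilon$. The constant depends on $\|\mathbf A^+\|_2$ and $m$, unlike that of the global maximizer.

### 4. A DICTIONARY THAT TRAPS ROBUST-SL0

Fix $0<M<1$ and $1\le k\le1/M$. Let $\delta$ be a sufficiently small absolute constant, with $1/\delta$ an integer. Constants in $O(\cdot)$ are absolute and *do not depend on $\delta$*. Set
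$$N=\Big\lceil\frac2M\Big\rceil,\quad\kappa=\frac{\delta}{\sqrt{\log N}},\quad v=\frac{\delta^2k}N,\quad\sigma_*=\kappa v,\quad\gamma=\frac{\delta k\sigma_*}{2N},\quad N'=\Big\lceil\frac4{\delta k\sigma_*M^2}\Big\rceil .$$
Define $\beta,\xi>0$ by $N'\beta^2=\delta k\sigma_*$ and $N'\xi^2=\kappa N/\delta$. Substitution gives $N'\ge N/\delta$ and
$$\kappa,v\le\delta,\qquad\beta,\gamma\le\delta\sigma_*,\qquad\xi\le\delta\kappa,\qquad\frac1{\beta N'}\le\frac M2,\qquad\frac1\gamma\le\frac32MN'.\tag{7}$$
The logarithm in $\kappa$ serves only to ensure that
$$\psi\big(1/(4\kappa)\big)\le\gamma.\tag{8}$$
Indeed, the left side is at most $8\kappa N^{-1/(64\delta^2)}$, while the right side is at least $\kappa\delta^3/(2N^2)$.

The dictionary has six groups of atoms. We arrange for the solutions of $\mathbf A\mathbf s=\mathbf x$ to have the following form, with three free parameters $p,t,y$.

| Group | Number of atoms | Coefficient of each atom |
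|---|---|---|
| $G_0$ | $k$ | $p$ |
| $G_1$ | $N$ | $a=t+40y$ |
| $G_2$ | $N$ | $b=t-40y$ |
| $G_3$ | $N/\delta$ | $z=v(1-p)-y$ |
| $G_4$ | $N'$ | $\xi y$ |
| $G_5$ | $N'$ | $\beta r$, where $r=1-p-t$ |

The sparse solution $\mathbf s_0$ corresponds to $(p,t,y)=(1,0,0)$. The algorithm will converge to $(0,1,0)$.

The design borrows the principle of a stick-slip drive, which advances by a slow stroke followed by a fast one. Initially $G_5$ carries the signal, so the correct atoms stay near zero. The group $G_3$ acts as a latch that holds $y\approx v$ against the spring $G_4$. As $\sigma$ decreases, $b$ settles near zero, which makes $t\approx40v$. At $\sigma\approx\sigma_*$ the latch opens, and $y$ collapses too quickly for $t$ to follow, however slow the schedule is. Both $a$ and $b$ are then far from zero, so they can take over the signal at almost no cost.

**Lemma 3:** There is a dictionary with coherence at most $M$ for which the table describes exactly the solutions of $\mathbf A\mathbf s=\mathbf A\mathbf s_0$. It has full row rank and size $(m_0-3)\times m_0$, where
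$$2N'\le m_0\le\frac{C\sqrt{\log(2/M)}}{k^2M^3}$$
for an absolute constant $C$.

*Proof:* Take the atoms of $G_0$ orthonormal, and let $\mathbf x$ be their sum. For $l=1,\dots,5$, let $N_l=|G_l|$. Take unit vectors $\mathbf u_{l,1},\dots,\mathbf u_{l,N_l}$ forming a regular simplex in a new orthogonal space of dimension $N_l-1$. As in a construction of Studer [11], we give them a common component. The atoms of $G_l$ are
$$\mathbf g_l+\sqrt{1-\|\mathbf g_l\|_2^2}\;\mathbf u_{l,i},\qquad\mathbf g_l=(\alpha_l\mathbf x+\eta\mathbf f_l)/N_l .$$
Here $(\alpha_l)=(\frac12,\frac12,0,0,\frac1\beta)$ and $\eta>0$. The $\mathbf f_l$ lie in a further orthogonal plane, and are chosen so that $\sum_lw_l\mathbf f_l=\mathbf 0$ is the system
$$w_1-w_2=80w_4/\xi,\qquad w_3+w_4/\xi=v\sum_l\alpha_lw_l.\tag{9}$$

The only linear relation among the vertices of a simplex is that they sum to zero. Hence $\mathbf A\mathbf s=\mathbf x$ holds exactly when $\mathbf s$ has a constant value $w_l$ on each $G_l$, $l\geq1$, these values satisfy (9), and each coefficient on $G_0$ equals $1-\sum_l\alpha_lw_l$. This is the table. There are $m_0-3$ rows and the kernel has dimension three, so the rank is full.

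By (7), $\alpha_l/N_l\le M/2$. Since $kM\le1$, a small $\eta$ ensures $\|\mathbf g_l\|_2^2\le M/2$. Inner products between different groups are then at most $M/2$ in magnitude. Within $G_l$ they lie in $[-1/(N_l-1),M/2]\subset[-M,M]$. Finally, $2N'\le m_0\le6N'$, which gives the stated size. ■

Take $\epsilon=0$. For any coefficient $w$, write $\dot w=(w^{(j+1)}-w^{(j)})/\mu$, and abbreviate $\sigma=\sigma_j$.

**Lemma 4:** Initially,
$$p=O(\delta v),\quad0<t\le\gamma,\quad y=v(1+O(\delta)),\quad\sigma_1=80v(1+O(\delta)).$$
At any iteration where
$$|p|\le\sigma,\qquad\kappa|y|\le10\sigma,\qquad\sigma_*|1-t|\le10\sigma,\tag{10}$$
we have, for some $\omega\in[\frac12,1]$,
$$\dot p=-\psi_\sigma(p)+O(\delta\sigma),\tag{11}$$
$$\dot y=\psi_\sigma(v-y)-\kappa y+O(\delta\sigma),\tag{12}$$
$$\dot t=\gamma\omega\,(1-t+O(\sigma))-\tfrac12[\psi_\sigma(t+40y)+\psi_\sigma(t-40y)].\tag{13}$$

*Proof:* The derivatives of the table with respect to $p,t,y$ span $\ker\mathbf A$. The initial point is orthogonal to them, so
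$$p=\delta z+\delta\sigma_*r,\qquad t=\gamma r,\qquad z=(\kappa+3200\delta)y.$$
Thus $y=v(1-p)/(1+\kappa+3200\delta)$ and $r=(1-p)/(1+\gamma)$. The initial estimates follow, the largest coefficient being $a$.

Since $\dot{\mathbf s}=-\mathbf P\psi_\sigma(\mathbf s)$, the vector $\dot{\mathbf s}+\psi_\sigma(\mathbf s)$ is orthogonal to the same three derivatives. Write $\psi_\sigma(\beta r)=\omega\beta r$ and $\psi_\sigma(\xi y)=\omega'\xi y$, with the factor equal to 1 at a zero argument. Then
$$\begin{aligned}
\dot p+\psi_\sigma(p)&=\delta(\dot z+\psi_\sigma(z))+\delta\sigma_*(\dot r+\omega r),\\
\dot t+\tfrac12(\psi_\sigma(a)+\psi_\sigma(b))&=\gamma(\dot r+\omega r),\\
\dot z+\psi_\sigma(z)&=\kappa(\dot y+\omega'y)+40\delta\,(80\dot y+\psi_\sigma(a)-\psi_\sigma(b)),
\end{aligned}$$
where $\dot z=-v\dot p-\dot y$ and $\dot r=-\dot p-\dot t$.

By (7) and (10), both $\beta r$ and $\xi y$ are $O(\delta\sigma)$. Hence $\omega,\omega'=1-O(\delta)$ by (K2). For $V=\max(|\dot p|,|\dot t|,|\dot y|)$, the three equations give $V\le O(\sigma)+O(\delta)V$, so $V=O(\sigma)$. Substituting this back, and using $\psi_\sigma(z)=\psi_\sigma(v-y)+O(v\sigma)$, gives (11)–(13). ■

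### 5. FAILURE ABOVE THE THRESHOLD

We consider all schedules for which, for some integer $T\ge3Mm/\mu$,
$$\sigma_{j+T}\ge\sigma_j/2\quad\text{for all }j.\tag{14}$$
This includes every schedule satisfying (4). It also includes the schedule of [1] with any $c\in[\frac12,1)$ and any $L\ge3Mm/\mu$.

**Lemma 5:** Assume (14) and $2/T\le\alpha\le1$. Let $B\ge0$, and suppose nonnegative numbers satisfy $w_{j+1}\le(1-\alpha)w_j+\alpha B\sigma_j$ for $j_0\le j<J$. Then
$$w_J/\sigma_J\le2w_{j_0}/\sigma_{j_0}+4B.$$

*Proof:* For $i\ge1$, (14) gives $\sigma_{J-i}\le2\cdot2^{(i-1)/T}\sigma_J$. Also $(1-\alpha)2^{1/T}\le1-\alpha/2$. Therefore $(1-\alpha)^{i-1}\sigma_{J-i}\le2(1-\alpha/2)^{i-1}\sigma_J$. Unroll the recursion and sum the geometric series. ■

**Theorem 2:** There is an absolute constant $C$ with the following property. Suppose $0<M<1$, $1\le k\le1/M$, and
$$k^2M^3m\ge C\sqrt{\log(2/M)}.$$
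Then there are an $(m-3)\times m$ dictionary with coherence at most $M$ and a vector $\mathbf s_0$ with $k$ nonzero entries such that, for $\mathbf x=\mathbf A\mathbf s_0$ and $\epsilon=0$, Robust-SL0 converges to a vector whose support is disjoint from that of $\mathbf s_0$. This holds for every $\mu\in(0,1]$ and every schedule satisfying (14).

*Proof:* Use Lemma 3, and append $m-m_0$ orthonormal atoms in new dimensions. Their coefficients remain zero. By (7), $\mu T\ge4/\gamma$, so Lemma 5 applies whenever $\mu\gamma/2\le\alpha\le1$. Throughout, $\sigma\le\sigma_1=O(v)$.

We prove (10) by induction. It holds initially. If it holds up to some iteration, then the estimates below are valid through the next iteration, and we show that they imply (10) there.

*Step 1: the correct atoms stay near zero.* Since $|p|\le\sigma$, (K2) and (11) give
$$|p^{(j+1)}|\le(1-\mu/2)|p^{(j)}|+\mu\,O(\delta\sigma_j).$$
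Lemma 5 yields $p=O(\delta\sigma)$. This gives the first inequality in (10).

*Step 2: the latch holds, and then opens.* Put $w=v-y$, which is initially $O(\delta\sigma_1)$. While $|w|\le\sigma$, (12) gives
$$|w^{(j+1)}|\le(1-\mu/2)|w^{(j)}|+\mu\sigma_*+\mu\,O(\delta\sigma_j).$$
Lemma 5, applied to $(|w|-2\sigma_*)_+$, shows that $|w|\le2\sigma_*+O(\delta\sigma)$. This maintains $|w|\le\sigma$ as long as $\sigma\ge4\sigma_*$. Hence $y=v(1+O(\delta))$ up to and including the first iteration with $\sigma<4\sigma_*$.

From then on, $\dot y=O(\delta v)$. Moreover, whenever $|v-y|\ge v/10$, (K3) gives $|\psi_\sigma(v-y)|\le10\sigma^2/v\le40\kappa\sigma$. In that case,
$$\dot y=-\kappa y+O(\delta\sigma)=-\kappa\,(y+O(\delta v)).\tag{15}$$
In particular, $y$ decreases whenever $y\ge1.1v$, so it never exceeds $2v$.

Let $j_1$ be the first iteration with $y\le0.9v$, and put $j_2=j_1+\lceil2/(\mu\kappa)\rceil$. At $j_1$ we have $\sigma<4\sigma_*$ and $y\ge0.8v$. By (15), the next value of $y$ is a convex combination of $y$ and a number of size $O(\delta v)$. Thus (15) remains valid from $j_1$ on, and
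$$|y|\le0.9e^{-2}v+O(\delta v)\le v/4\qquad(j\ge j_2).\tag{16}$$

To see that these iterations occur in time, let $j_*$ be the first iteration with $\sigma\le\sigma_*$. For $j_*\le j<j_1$, (12) and (K3) give
$$\dot y\le0.65\sigma_*-0.9\sigma_*+O(\delta\sigma_*)\le-\sigma_*/5.$$
It follows that $j_2-j_*\le9/(\mu\kappa)\le T$. Since $\sigma_{j_*}\ge\sigma_*/2$,
$$\sigma_j\ge\sigma_*/4\qquad(j\le j_2).\tag{17}$$

*Step 3: $t$ rises and does not have time to return.* We first check that $0\le t\le2$. In this range, $\dot t=O(\delta)$. If $t\le1/2$, the first term of (13) is at least $\gamma/5$. The second has magnitude at most $\min(t,\sigma)$, by (K1) and (K3). So the next value of $t$ is nonnegative, and $\dot t\ge-\sigma$. If $t\ge1/2$, the next value exceeds $1/4$. If $t\ge3/2$, both terms are nonpositive. This proves $0\le t\le2$.

Together with $|y|\le2v$ and (17), this gives $\kappa|y|\le8\sigma$ and $\sigma_*|1-t|\le4\sigma$. Thus (10) holds through $j_2$.

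Now suppose $j<j_1$, $\sigma\le v$ and $t\le35v$. Then $40y+t\ge40y-t\ge\sigma$. By (K1), the bracket in (13) is nonpositive, so $\dot t\ge\gamma/5$.

By (14), at least $T$ consecutive iterations have $v/4\le\sigma\le v$. All of them precede $j_1$, and $\mu T\gamma/5>35v$. Hence $t$ exceeds $35v$ by iteration $j_1$. Once it has done so, it stays at least $34v$ through $j_1$: it increases below $35v$, and one step from above $35v$ cannot take it below $34v$.

Between $j_1$ and $j_2$ we have $\sigma<4\sigma_*$, and $\mu(j_2-j_1)\le3/\kappa$. Therefore
$$t^{(j_2)}\ge34v-(3/\kappa)\,4\sigma_*=22v.$$

*Step 4: the wrong atoms take over.* Let $j\ge j_2$. If $t\ge22v$, then (16) gives $a,b\ge12v\ge\sigma/(4\kappa)$. By (8), both $\psi_\sigma(a)$ and $\psi_\sigma(b)$ lie in $[0,\gamma\sigma]$. Thus (13) becomes
$$\dot t=\gamma\omega\,(1-t+O(\sigma)).$$
The next value of $t$ is a convex combination of $t$ and $1+O(\sigma)$, so $t\ge22v$ persists.

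Apply Lemma 5 from $j_2$, first to $|1-t|$ with $\alpha=\mu\gamma/2$, and then to $\kappa|y|$ with $\alpha=\mu\kappa$. Using (15)–(17), we obtain
$$\sigma_*|1-t|\le9\sigma,\qquad\kappa|y|\le3\sigma.$$
This completes the induction.

Since $\sigma_j\to0$, (10) implies $(p,t,y)\to(0,1,0)$. The limit is supported on $G_1\cup G_2\cup G_3$, whereas $\mathbf s_0$ is supported on $G_0$. ■

**Remark (noise).** Skipping a projection changes an iterate by at most $\|\mathbf A^+\|_2\epsilon$. For fixed $j$ and fixed ratios $\sigma_i/\sigma_1$, the iterate $\mathbf s^{(j)}$ therefore tends to its noiseless value as $\epsilon\to0$. Theorem 2 thus excludes every error bound of the form $C_1\epsilon+C_2\sigma_j$ for these schedules, even with constants depending on $\mathbf A$.

**Remark (nearly optimal coherence).** Let $q$ be a large power of two and $M=q^{-1/2}$. Take the dictionary of Theorem 2 with $q$ atoms, and form its direct sum with the union of the Dirac and Hadamard bases of $\mathbb R^q$. The added coefficients remain zero. The result has size $(2q-3)\times3q$ and coherence within a factor $\sqrt6$ of the Welch bound. Robust-SL0 fails on it at a sparsity of order $(q\log q)^{1/4}$. By Theorem 1, it succeeds on every dictionary of this size and coherence when $k\le q^{1/4}/700$. BP and the global maximizer of $F_\sigma$ succeed up to $\sqrt q/2$.

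**Remark (other smoothing functions).** Tukey's biweight, given by $\psi(\tau)=\tau(1-\tau^2/5)_+^2$, also satisfies (K1)–(K3). For this function, (8) holds with $\kappa=\delta$. Both proofs then apply without the logarithm, and the threshold is $(mM^3)^{-1/2}$ up to absolute constants.

### 6. CONCLUSIONS

Mutual coherence justifies the gradual decrease of $\sigma$ in Robust-SL0 up to a sparsity of about $(mM^3)^{-1/2}$. Below this level, a relative decrease of order $\mu/(Mm)$ per iteration suffices. Above it, that schedule and all more gradual ones can converge to entirely wrong atoms, well inside the range where the global maximizer is correct.

These are worst-case statements, and they do not limit the performance on random or well-conditioned dictionaries. We have not optimized the constants or treated schedules faster than (14). Whether the factor $\log^{1/4}(2/M)$ can be removed for the Gaussian function remains open.

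### 7. REFERENCES

[1] A. Eftekhari, M. Babaie-Zadeh, C. Jutten, and H. Abrishami Moghaddam, "Robust-SL0 for stable sparse representation in noisy settings," *Proc. ICASSP*, pp. 3433–3436, 2009.

[2] H. Mohimani, M. Babaie-Zadeh, and C. Jutten, "A fast approach for overcomplete sparse decomposition based on smoothed $\ell^0$ norm," *IEEE Trans. Signal Proc.*, vol. 57, no. 1, pp. 289–301, 2009.

[3] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[4] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, no. 5, pp. 2197–2202, 2003.

[5] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Info. Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

[6] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Info. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

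[7] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Info. Theory*, vol. 56, no. 7, pp. 3516–3522, 2010.

[8] H. Mohimani, M. Babaie-Zadeh, I. Gorodnitsky, and C. Jutten, "Sparse recovery using smoothed $\ell^0$ (SL0): Convergence analysis," arXiv:1001.5073, 2010.

[9] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Trans. Signal Proc.*, vol. 62, no. 15, pp. 3754–3767, 2014.

[10] A. Y. Aravkin, J. V. Burke, and D. He, "IRLS for sparse recovery revisited: Examples of failure and a remedy," arXiv preprint, 2019.

[11] C. Studer, "Recovery of signals with low density," arXiv:1507.02821, Appendix C.
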